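# Online Bidding with Hidden Prices: A $\sqrt{\log T}$ Threshold for a Constant Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two bidding problems are considered in which $T$ items are drawn i.i.d. from an unknown distribution and only winning reveals a price. The first is the hidden-size knapsack problem posed by Vaze and Sinha. Offers are at most $1$, the capacity is an integer $B$, and some items may be too large to win. For $B=o(\sqrt{\log T})$ the optimal competitive ratio is shown to be
$$T^{-(1+o(1))\,B/(2B^2-B+1)}.$$
For all $B\le T/2$ it is $1-\Theta(\min\{1,\,B^{-1/2}+\sqrt{\log T}/B\})$. The second problem is auto-bidding in threshold auctions under a return-on-spend constraint (ROSC) in expectation. Suppose the bidder is told its expected slack, and that the optimal bidder never overpays by more than a $1/B$ fraction of it, where $B\le T/4$. The optimal worst-case ratio is then $\Theta(\min\{1,B/\sqrt{\log T}\})$, whereas it is $\Theta(1)$ if lost prices are revealed.

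## 1. Introduction

We ask how much an auto-bidder loses by learning prices only in the auctions that it wins. In each of $T$ slots, a value and a price are drawn i.i.d. from an unknown joint distribution. The bidder sees the value and bids. It maximizes the expected total value won, and the ROSC caps its expected total payment at that value. Slots priced below their value create *slack*, which can be spent on slots priced above their value. The same slack must also pay for finding out which of those slots are cheap.

Vaze and Sinha [1] propose the competitive ratio as the metric for this problem. They also single out a knapsack problem that describes how slack is spent: the value of an item is visible, its size is hidden, and the algorithm announces the largest size it will take. They note that worst-case input admits no competitive algorithm, and that they know of no study of this variant.

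We determine how far i.i.d. input helps in both problems. A constant ratio needs a budget of order $\sqrt{\log T}$, and such a budget suffices.

### 1.1 Prior Work

Feng, Padmanabhan and Wang [2] obtain $O(\sqrt T\log T)$ regret under a strict ROSC, given constant slack per slot. Aggarwal, Fikioris and Zhao [3] show that regret must grow as this slack shrinks. These guarantees are additive, and give no ratio when the optimum is small.

The learn-then-bid algorithm of [1] aims at a ratio near $1/2$ for finitely many values with fixed probabilities. Its learning phase estimates the mean price of slots that it loses. We use the formal feedback model of [1, Section 2], in which those prices are not seen, and ask for guarantees that are uniform over distributions.

### 1.2 Related Problems

**Visible sizes.** Under random arrivals, the knapsack problem has a constant ratio [4], and ratio $1-O(B^{-1/2})$ for large capacity [5, 6]. The best constant was recently shown to be below $1/e$ [7]. None of these bounds deteriorates with $T$.

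**Posted-price procurement.** The closest work with hidden costs is that of Badanidiyuru, Kleinberg and Singer [8] and of Charalampopoulos, Fotakis, Patsilinakos and Tolias [9]. The latter obtain a constant ratio in random order. They use the largest visible value as a lower bound on the optimum, which requires each item to be affordable on its own. In an auction, a valuable slot may be out of reach, and the bidder cannot tell. Our lower bounds rest on this difference.

**Uncertain acceptance.** In the secretary problems of Smith [10] and of Perez-Salazar, Singh and Toriello [11], each offer is accepted independently with a known probability, and [11] obtains a constant ratio. Here the probability is unknown and depends on the value.

**Borrowed tools.** Our warm-up reduces to online selection of a monotone subsequence, studied by Samuels and Steele [12]. Scanning levels so that few tests succeed is the folklore egg-dropping strategy. Offers proportional to value are used in [8]. Our final pacing stage is standard dual descent [13].

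### 1.3 Our Contributions

Throughout, $B\ge1$ is an integer, $T\ge 2$, $\log$ is base $2$, and hidden constants are absolute. Put
$$c_B=\frac{B}{2B^2-B+1},\qquad \ell=2+\frac{\log T}{B^2},\qquad \varepsilon=\frac1{\sqrt B}+\frac{\sqrt{\log T}}{B}.$$

- For $B\le\sqrt{\log T}$, the optimal ratio for the hidden-size knapsack is $T^{-c_B}$ up to a factor $\ell^{O(B)}$. The **exponents are exact**, and begin $\frac12,\frac27,\frac3{16},\frac4{29}$.
- For $B\le T/2$, the optimal ratio is $1-\Theta(\min\{1,\varepsilon\})$. It tends to $0$ for $B\le\frac1{10}\sqrt{\log T}$, and is at least $1/2$ once $B$ exceeds a constant multiple of $\sqrt{\log T}$.
- Consider threshold auctions with a known slack of $B\le T/4$ times a bound on the optimal bidder's overpayment. The optimal ratio under the ROSC is $\Theta(\min\{1,B/\sqrt{\log T}\})$. So the ratio $1/2$ of [1] **cannot be made uniform** when $B=o(\sqrt{\log T})$. When $B/\sqrt{\log T}\to\infty$, it improves to $1-o(1)$.

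## 2. Problem Formulation

**Hidden-size knapsack.** Items $(v_t,s_t)\in[0,1]\times[0,\infty]$, $t=1,\dots,T$, are i.i.d. from an unknown distribution $\mathcal D$. After seeing $v_t$, the algorithm makes an *offer* $a_t\in[0,1]$ that does not exceed its remaining capacity, which is initially $B$. If $s_t\le a_t$, it wins the item, gains $v_t$, observes $s_t$ and uses $s_t$ capacity. Otherwise it learns only that it lost. An item is *available* if $s_t\le1$.

As in [1], the benchmark knows $\mathcal D$ and meets its constraint in expectation:
$$V_{\mathsf{OPT}}=\sup\{T\,\mathbb E[v\pi]:\ T\,\mathbb E[s\pi]\le B\},\tag{1}$$
where $\pi=\pi(v,s)\in[0,1]$ vanishes on unavailable items. Let $V_{\mathcal A}$ be the expected value won by a possibly randomized algorithm $\mathcal A$.

**Definition 1.** $\mu(T,B)=\sup_{\mathcal A}\inf_{\mathcal D}V_{\mathcal A}/V_{\mathsf{OPT}}$.

**Auto-bidding.** Pairs $(v_t,\theta_t)\in[0,1]^2$ are i.i.d. The bidder sees $v_t$ and bids $b_t$. It wins and pays $\theta_t$ if $b_t\ge\theta_t$, and otherwise does not see $\theta_t$. The ROSC is
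$$\mathbb E\sum_t(\theta_t-v_t)\mathbf 1\{b_t\ge\theta_t\}\le0.$$
Here $\mathsf{OPT}$ is the best bidder that knows the distribution and satisfies the ROSC. The *slack* is $T\,\mathbb E(v-\theta)^+$.

**Definition 2.** For $\sigma\in(0,1]$, let $\mathcal C(B,\sigma)$ be the class of distributions with slack $B\sigma$ for which some $\mathsf{OPT}$ never pays more than $v_t+\sigma$. The bidder knows $T,B,\sigma$ and must satisfy the ROSC on this class. Let $\mu_{\rm ROS}(T,B)$ be the infimum over $\sigma$ of the best ratio that it can guarantee on the class.

## 3. Warm-Up

One unit of capacity already shows the difficulty.

**Lemma 3.** $\mu(T,1)\le\sqrt{2/T}$.

**Proof:** Each item has a uniform label $y\in\{0,\dots,T-1\}$ and value $\Lambda^{y-T}$, with $\Lambda$ large. For a hidden $x$, its size is $1$ if $y\le x$ and $\infty$ otherwise. The benchmark earns at least $\Lambda^{x-T}$. As $\Lambda\to\infty$, only a win of label $x$ matters.

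Fix the algorithm's coins and consider the run in which every offer of $1$ is refused. Under $x$, the algorithm wins label $x$ exactly when this run offers to $x$ before any smaller label. So the number of successful $x$ is the number of strict record lows among the offered labels.

Let $p_t$ be the conditional probability of a new record in slot $t$. The record, initially $T$, then falls in expectation by at least $(1+2+\dots+Tp_t)/T\ge Tp_t^2/2$. Hence $\sum_t\mathbb Ep_t^2\le2$, and so $\sum_t\mathbb Ep_t\le\sqrt{2T}$. Averaging over $x$ gives the claim. $\square$

With more capacity, early wins can be used to locate $x$. We next bound how well this can be done.

## 4. Lower Bounds for Any Online Algorithm

Let $k_T=\lfloor\frac1{10}\sqrt{\log T}\rfloor$.

**Theorem 4.** For the hidden-size knapsack:

(a) $\mu(T,B)\le \ell^{8B}\,T^{-c_B}$.

(b) If $B\le k_T$, then $\mu(T,B)\le2^{-k_T}$.

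(c) If $B\le T/2$, then $1-\mu(T,B)=\Omega(\min\{1,\varepsilon\})$.

The proof is in Appendix A. The labels are the leaves of a binary tree, and the most valuable available label is hidden. Less valuable *decoys* are placed beside the path to it at every level. An algorithm that makes many offers hits a decoy, and one that makes few misses the hidden label. The levels are grouped into $2B-1$ layers, and a win typically advances the search by only one layer.

**Remark 1.** The instances use unavailable items and values spread over many scales. Parts (a) and (b) hold, up to a factor $e/(e-1)$, against an online benchmark that knows $\mathcal D$ and obeys the capacity on every sample path: it simply waits for the hidden label.

The obstruction survives when the constraint is only the ROSC in expectation.

**Theorem 5.** If $B\le T/4$ and $k_T\ge1$, then $\mu_{\rm ROS}(T,B)\le 8B/k_T$.

The proof is in Appendix B.

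## 5. Algorithm with Ratio $1-O(\varepsilon)$

In each slot, draw independent uniform variables $U\in(0,1]$ and $U'\in[1,2]$. Define the item's *mark*
$$\xi=\frac{U'v}{\max\{s,U\}}\,\mathbf 1\{s\le1\},\qquad\text{and let}\quad F(z)=T\,\mathbb P(\xi>z).$$
To *probe* a level $z\ge0$, offer $\min\{1,U'v/z\}$ if $U'v>zU$, and offer $0$ otherwise. Almost surely, a positive offer wins exactly when $\xi>z$. We call this a *hit*. A hit reveals $\xi$ and uses at most one unit of capacity. Other slots use none.

The subroutine $\mathsf{Rec}(z,k,t)$ runs for $t$ slots. It probes $z$ until it has had $k$ hits, and afterwards probes the $k$-th largest mark that it has revealed. It returns the level that it would probe next.

**Algorithm 1.** Let $\rho=2^{\lceil\sqrt{\log T}\rceil}$ and $t_0=\lfloor T/(B\rho)^2\rfloor$. Stop whenever less than one unit of capacity remains.

1. **Sample.** Observe $\lceil T/\sqrt B\rceil$ values, offering $0$. The *candidates* are $0$, $\infty$, and $ui/T$ for each observed value $u$ and each integer $T\le i\le T^2$.
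2. **Search.** If $t_0=0$, set $z_1=0$. Otherwise start from $z_-=0$, $z_+=\infty$, and play rounds until these candidates are consecutive. In a round, choose at most $\rho$ candidates that split the list between them into $\rho$ nearly equal parts. Probe them from the top down, for $t_0$ slots each. A candidate without a hit becomes $z_+$. At the first hit, the probed candidate becomes $z_-$ and the round ends. Finally set $z_1=z_-$.
3. **Refine.** Set $z_2=\mathsf{Rec}(z_1,1,\lfloor T/B^2\rfloor)$. Then set $Z=\mathsf{Rec}(z_2,k,\lceil2kT/B\rceil)$, where $k=\lceil6\ln B\rceil$.
4. **Pace.** Restart the slot index, with $q_1=0$. Put $\lambda_t=Zq_t/\sqrt B$ and offer $\min\{1,v_t/\lambda_t\}$, where $0/0=0$. If capacity $c_t$ is used, set $q_{t+1}=(q_t+c_t-B/T)^+$.

**Theorem 6.** For all $T$ and $B$, $\mu(T,B)\ge1-O(\varepsilon)$. In particular, there is a constant $C_0$ such that $\mu(T,B)\ge1/2$ whenever $B\ge C_0\sqrt{\log T}$.

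The proof is in Appendix C. Step 2 uses $O(\sqrt{\log T})$ hits to bring $F$ down to $(B\rho)^3$, and Step 3 uses $O(\sqrt{\log T}+\log^2B)$ hits to bring it down to $B$. Theorem 4(c) shows that the resulting loss is optimal.

**Corollary 7.** For $B\le T/4$, $\mu_{\rm ROS}(T,B)=\Theta(\min\{1,B/\sqrt{\log T}\})$. Moreover, $\mu_{\rm ROS}(T,B)\ge1-O(\varepsilon)$.

**Proof:** Put $s_t=(\theta_t-v_t)^+/\sigma$, run a knapsack algorithm, and bid $v_t+\sigma a_t$. This wins every slot with $\theta_t\le v_t$, so the ROSC holds whenever the expected total size won is at most $B$. The acceptance probabilities of $\mathsf{OPT}$, averaged over slots, are feasible in (1). Thus Theorem 6 applies.

If $B<B_0=\lceil C_0\sqrt{\log T}\rceil$, run the algorithm for capacity $B_0$ with probability $B/B_0$, and bid $v_t$ throughout otherwise. This satisfies the ROSC and has ratio at least $B/(2B_0)$. Theorem 5 gives the converse. $\square$

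**Remark 2.** If lost prices are revealed, Steps 2 and 3 can read the marks without making offers. Appendix C then gives ratio $1-O(B^{-1/2})$, and the proof above gives a constant ratio under the ROSC for every $B\ge1$. So the dependence on $T$ comes entirely from the hidden prices.

## 6. Algorithm with the Optimal Exponent for Small Capacity

The algorithm for small $B$ looks for one highly ranked available item. Break ties among values with independent uniform tags. After observing a sample, assign each later item the *position*
$$Y=(\text{number of sampled items below it})+U,$$
where $U$ is an independent uniform variable on $[0,1)$.

Let $\tau=\lfloor T/(2B)\rfloor$. A *sweep from $y$ with window $W$* lasts at most $\tau$ slots. In its $t$-th slot it offers $1$ if $Y\ge y+W-2Wt/\tau$, and $0$ otherwise. It ends when an offer of $1$ wins. Wins by offers of $0$ are ignored.

**Algorithm 2.** Let $m=2B-1$, $L_0=2^{\lceil\log T\rceil}$, $\Gamma=C\log T$ for a large constant $C$, and $\nu=\log(8\Gamma L_0)$.

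1. Observe $\lfloor T/2\rfloor$ values as the sample.
2. Choose uniformly a sequence of integers $\alpha_1\ge\dots\ge\alpha_m\ge0$ with sum at most $\nu+m$, and put $L_i=L_02^{-\alpha_1-\dots-\alpha_i}$. Choose uniformly indices $0=j_0<j_1<\dots<j_{B-1}\le m-1$.
3. For $p=1,\dots,B$, sweep from the position of the latest win (initially $0$) with window $8L_{j_{p-1}}$.

**Theorem 8.** For $B\le\sqrt{\log T}$, $\mu(T,B)\ge\ell^{-O(B)}\,T^{-c_B}$.

The algorithm is a fair mixture of Algorithm 2 and a rescaled copy of Algorithm 1, which handles small items. The proof is in Appendix D. The exponent $c_B$ arises there as the value of a linear program.

If $B=o(\sqrt{\log T})$, then $B\log\ell=o(c_B\log T)$. Theorems 4(a) and 8 therefore give the following.

**Corollary 9.** If $B=o(\sqrt{\log T})$, then $\mu(T,B)=T^{-(1+o(1))c_B}$.

## 7. Conclusions

When only wins reveal prices and some items are out of reach, i.i.d. input does not by itself yield a constant competitive ratio. A budget of order $\sqrt{\log T}$ is necessary and sufficient, both for the knapsack problem and for the ROSC with known slack. We have not determined the constant in this threshold, or the factors that multiply $T^{-c_B}$.

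## Appendix A. Proof of Theorem 4

**Input.** Fix integers $k\ge1$ and $d\ge2$, and put
$$m=2k-1,\qquad H_j=\frac{dj(j+1)}2,\qquad K=2^{H_m},\qquad M=\frac TK,\qquad R=\frac{2^d}{2d^2}.$$
Assume $M\ge2^d$, that is, $\log T\ge d(2k^2-k+1)$. Fix $1\le G\le M$ and $\Lambda\ge2$.

Each item has a uniform label $y\in\{0,\dots,K-1\}$ and value $v(y)=\Lambda^{y-K}$. The labels, from left to right, are the leaves of a complete binary tree. A node $u$ of height $i$ has *mass* $|u|=M2^i$, the expected number of items with a label under it. *Layer* $j$ consists of the $jd$ levels of heights $H_{j-1},\dots,H_j-1$. Every node in layer $j$ satisfies
$$|u|\ge2^{d(1+j(j-1)/2)}\ge2^{dj}\ge R^j.\tag{2}$$
For a left child $u$ in layer $j$, put $h(u)=R^j/(jd\,|u|)\le1$.

For a leaf $x$, the distribution $\mathcal D_x$ gives an item with label $y$ size $1$ with probability $h_x(y)$, and size $\infty$ otherwise, where:

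- $h_x(y)=0$ if $y>x$;
- $h_x(x)=G/M$;
- $h_x(y)=h(u)$ if $y$ is under the left child $u$ and $x$ is under its right sibling.

A *prize* is an available item with label $x$. The expected number of prizes is $G$. Only offers of $1$ can win, so in this appendix "offer" means an offer of $1$.

**Proposition 1.** For uniform $x$ and any algorithm, even with unlimited capacity, the probability that one of the first $k$ wins is a prize is at most $\frac G2(8d^4/2^d)^k$.

**Proof:** Let $Q_n(j)$ be the supremum of the probability of a prize among the first $n$ wins, when $x$ is uniform under a known node of height $H_j$ and at most $T$ slots are played. Then $Q_0(j)=0$ and $Q_n(0)\le G$.

Fix $j\ge1$ and a node of height $H_j$ and mass $W$, which we call the root. If a label $y$ lies outside a node $w$, then $h_x(y)$ is the same for all $x$ under $w$; denote it by $h_w(y)$. The algorithm can therefore simulate offers to labels outside the root, so we may assume it makes none. We then fix its coins.

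Consider the run in which all offers are refused. Let $o_t$ indicate an offer in slot $t$ of this run. It is a function of the labels $y_1,\dots,y_t$. Call the root's descendants of height $H_{j-1}$ *cells*, and let $w(y)$ be the cell containing $y$. For a cell $w$, put
$$S_t(w)=\prod_{t'<t:\ y_{t'}\notin w}\bigl(1-o_{t'}h_w(y_{t'})\bigr).$$
Given the labels and $x\in w$, the first win is in slot $t$ with probability at most $o_tS_t(w)h_x(y_t)$.

**Lemma 10.** $\mathbb E\sum_to_tS_t(w(y_t))\le d^2W/R^j$.

**Proof:** Let $n_t(u)$ count the offers under $u$ before slot $t$. Let $\eta_t=\sum h(u)n_t(u)$, summed over the left children $u$ in layer $j$ whose right sibling contains $y_t$. Then $S_t(w(y_t))\le e^{-\eta_t}$.

Fix $\lambda>0$. Call a left child $u$ *light* in slot $t$ if $h(u)n_t(u)\le\lambda/j$, and *heavy* otherwise. Walk the $jd$ steps from the root to $w(y_t)$. Score a point for each step left into a light child, and for each step right past a heavy child.

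At every node exactly one direction scores, and the past determines which. So, given the past and that $y_t$ is under the root, the score is $\mathrm{Bin}(jd,\frac12)$. It is below $2j$ with probability at most
$$2^{-jd}\sum_{i\le2j}\binom{jd}i\le2^{-jd}(ed/2)^{2j}\le R^{-j}.$$
Hence the expected number of offers with score below $2j$ is at most $W/R^j$.

Now consider an offer with score at least $2j$ and $\eta_t\le\lambda$. It passes fewer than $j$ heavy children, so it enters at least $j$ light children. A child $u$ receives at most $\lambda d|u|/R^j+1$ offers while it is light. The left children in layer $j$ under the root have total mass $jdW/2$. They are fewer than the cells, of which there are at most $W/R^j$ by (2). So there are at most $(\lambda d^2/2+1)W/R^j$ such offers.

Altogether,
$$\mathbb E\sum_to_t\mathbf 1\{\eta_t\le\lambda\}\le(\lambda d^2/2+2)\,W/R^j.$$
Integrate against $e^{-\lambda}d\lambda$ and use $d^2/2+2\le d^2$. $\square$

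Given $y_1,\dots,y_t$ and a first win in slot $t$, the rest of the run is an algorithm that does not depend on $x$. Its probability of a prize within $n-1$ wins, averaged over $x$ under any node of height $H_i$, is at most $Q_{n-1}(i)$. We split according to the first win.

*The first win is outside the cell $w$ of $x$.* The weights $o_tS_t(w)h_w(y_t)$ do not depend on $x\in w$. Over the slots with $y_t\notin w$ they telescope to at most $1$. This case contributes at most $Q_{n-1}(j-1)$.

*The first win is inside the cell of $x$.* Fix $t$, and sum $h_x(y_t)$ times the subsequent probability of success over $x\in w(y_t)$. The leaf $x=y_t$ contributes $G/M$.

Any other contributing $x$ lies under the right sibling of a left child $u$ that contains $y_t$ and belongs to a layer $i<j$. This sibling has $|u|/M$ leaves and is a disjoint union of nodes of height $H_{i-1}$. It therefore contributes at most $R^iQ_{n-1}(i-1)/(idM)$. Layer $i$ contains at most $id$ such nodes $u$.

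Each leaf has prior probability $M/W$. Lemma 10 and the first case now give
$$Q_n(j)\le Q_{n-1}(j-1)+\frac{d^2}{R^j}\Bigl(G+\sum_{i=1}^{j-1}R^iQ_{n-1}(i-1)\Bigr)\le\frac{d^2}{R^j}\Bigl(G+\sum_{i=1}^{j}R^iQ_{n-1}(i-1)\Bigr).$$

We claim that $Q_n(j)\le G\,2^jd^{2n}R^{n-1-j}$ for $n\ge1$. Since $d^2R\ge1$, this holds for $j=0$. It holds for $n=1$ because $Q_0=0$. By induction, the last bracket is at most
$$G+G(2^j-1)(d^2R)^{n-1}\le G\,2^j(d^2R)^{n-1},$$
which proves the claim. Taking $n=k$ and $j=2k-1$ gives $\frac G2(4d^2/R)^k$, as required. $\square$

If $k_T\ge1$, we may take $k=k_T$, $d=22$ and any $1\le G\le\log T$, since then $K\le T^{0.44}$. As $8\cdot22^4<2^{21}$,
$$\mathbb P(\text{a prize among the first }k_T\text{ wins})\le G\,2^{-k_T-1}.\tag{3}$$

**Parts (a) and (b).** Take $G=1$, so that $V_{\mathsf{OPT}}\ge v(x)$. After the first prize, at most one more arrives in expectation. So the expected number of prizes won is at most twice the probability of winning one. All other wins together are worth at most $Bv(x)/\Lambda$, which is negligible as $\Lambda\to\infty$. Part (b) follows from (3).

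For (a), take $k=B$ and $d=\lfloor\log T/(2B^2-B+1)\rfloor\le\ell$. If $d\ge2$, Proposition 1 gives
$$\mu(T,B)\le(8d^4/2^d)^B\le(16d^4)^BT^{-c_B}\le\ell^{8B}T^{-c_B}.$$
If $d<2$, then $T^{-c_B}\ge4^{-B}$ and the claim is trivial.

**Part (c).** First let all values be $1$, with size $1$ with probability $B/T$ and size $\infty$ otherwise. Then $V_{\mathsf{OPT}}=B$. The number $X$ of available items has mean $B$, variance at least $B/2$, and fourth central moment $O(B^2)$. So every algorithm loses at least $\frac12\mathbb E|X-B|=\Omega(\sqrt B)$. This proves (c) if $B>\log T$ or if $T$ is bounded.

Otherwise use (3) with $G=B$, so that $V_{\mathsf{OPT}}\ge Bv(x)$. For large $T$, with probability at least $1/2$ none of the first $k_T$ wins is a prize. The expected number of prizes won is then at most $B-\frac12\min\{k_T,B\}$. Letting $\Lambda\to\infty$ gives $1-\mu\ge\frac12\min\{1,k_T/B\}$. $\square$

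## Appendix B. Proof of Theorem 5

Use the distributions $\mathcal D_x$ of (3) with $G=1$, and let $\sigma\le\Lambda^{-K}/4$. Each slot has one of three types:

- With probability $1/4$, a *surplus* slot: $v=4B\sigma/T$ and $\theta=0$.
- With probability $1/4$, a *filler* slot: $v=2\sigma$ and $\theta=3\sigma$.
- With probability $1/2$, an item of $\mathcal D_x$, with $\theta=v+\sigma$ if it is available and $\theta=1$ otherwise.

The slack is $B\sigma$. Value per unit of overpayment is at least $4$ for available items, $2$ for fillers, and at most $1$ for slots with $\theta=1$. Fillers alone can absorb the slack, since $T/4\ge B$. So $\mathsf{OPT}$ never pays $1$, and the distribution belongs to $\mathcal C(B,\sigma)$. Buying just the prizes is feasible, so $\mathsf{OPT}$ earns at least $v(x)/2$.

Fix a bidder that satisfies the ROSC. Let $N$ count its wins with overpayment $\sigma$, and $N'$ its wins with $\theta=1$. Then $\mathbb EN\le B$ and $\mathbb EN'\le2B\sigma$.

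A knapsack algorithm with unlimited capacity can simulate this bidder exactly. With probability $1/2$, it skips its item and generates a surplus or filler slot. Otherwise it shows the item's value $v$ to the bidder, and offers $1$ if the bid is at least $v+\sigma$. The outcome of that offer determines $\theta$, and a lower bid loses in any case.

By (3) and Markov's inequality, for uniform $x$ the bidder wins a prize with probability at most
$$2^{-k_T-1}+\mathbb P(N>k_T)\le2B/k_T.$$
So it wins at most $4B/k_T$ prizes in expectation. Other available items contribute at most $Bv(x)/\Lambda$, and all remaining slots contribute at most $4B\sigma$. For some $x$, its ratio is therefore at most
$$8B/k_T+2B/\Lambda+8B\sigma\Lambda^K.$$
Let $\sigma\to0$ and then $\Lambda\to\infty$. $\square$

## Appendix C. Proof of Theorem 6

If $T\le B$, always offering $1$ is optimal. If $B$ is bounded, the claim $\mu\ge1-O(\varepsilon)$ is vacuous. So assume that $T>B$ and that $B$ is large.

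**Two properties of marks.** The function $F$ is continuous and non-increasing on $[0,\infty)$. An available item with $v>0$ and $s\le v/z$ has $\mathbb P(\xi>z\mid v,s)\ge\min\{1,v/z\}\ge s$. Hence
$$T\,\mathbb E\bigl[s\,\mathbf 1\{v>0,\ s\le\min(1,v/z)\}\bigr]\le F(z).\tag{4}$$

Next let $z>0$, $a=\min\{1,2v/z\}$ and $\widetilde F=T\,\mathbb E[a\mathbf 1\{s\le a\}]$. A mark above $z$ requires $s\le a$ and $U\le a$, so $\widetilde F\ge F(z)$. The rule $\mathbf 1\{s\le a\}$ uses capacity at most $\widetilde F$ and earns at least $z\widetilde F/2$. Scaling it down if necessary shows that $V_{\mathsf{OPT}}\ge\frac z2\min\{F(z),B\}$.

Call $z$ *safe* if $z=0$ or $F(z)\ge B/8$. Then
$$z\text{ safe}\ \Longrightarrow\ z\le16V_{\mathsf{OPT}}/B.\tag{5}$$
By continuity of $F$, a mark is unsafe with probability at most $B/(8T)$.

We analyze Steps 1–3 as if capacity were unlimited, and let $N$ be their number of hits.

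**Step 1.** By the standard bound on uniform spacings, with probability $1-O(1/T)$ every open interval free of sampled values has probability $O(\sqrt B\log T/T)$. On this event, consecutive candidates $z<z'$ satisfy
$$F(z)-F(z')=O(\sqrt B\log T).\tag{6}$$
To see this, let $u$ be the largest sampled value that is at most $z$, or $0$ if there is none. Let $u'\ge z'$ be the next sampled value, or $\infty$. A positive mark almost surely exceeds its item's value. So a mark in $(z,z']$ has either $v\in(u,u')$, which is covered by the spacing bound, or $0<v\le u$.

In the latter case, if $z<uT$ then $z'-z\le z/T$, and the randomness of $U'$ bounds the probability by $2/T$. If $z\ge uT$, such a mark requires $U<2/T$. This proves (6).

**Step 2.** There are at most $T^3+2$ candidates. So there are at most $4\sqrt{\log T}$ rounds, each with at most one hit. At most $\rho^2$ candidates are probed, using at most $T/B^2$ slots.

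Suppose $t_0\ge1$. With probability $1-O(1/T)$, every candidate that is probed without a hit has $F\le3(T/t_0)\ln T\le6(B\rho)^2\ln T$. With (6), this gives $F(z_1)\le(B\rho)^3$. If $t_0=0$, the same bound follows from $F(0)\le T$.

**Step 3.** The output of $\mathsf{Rec}(z,k,t)$ is the larger of $z$ and the $k$-th largest of the $t$ marks. By exchangeability, its $i$-th slot is a hit with probability at most $\min\{F(z)/T,k/i\}$. Its expected number of hits is thus at most $k(1+\ln^+F(z))$.

The first call gives $F(z_2)\le B^3$ except with probability $e^{-B/2}$. Indeed, this is automatic if $F(0)\le B^3$. Otherwise the call sees at least $T/(2B^2)$ marks, each of which exceeds the level where $F=B^3$ with probability $B^3/T$.

Step 2 and the first call use at most $2T/B^2$ slots. So with probability at least $1-1/B$ they contain no unsafe mark, and then $z_1$ and $z_2$ are safe.

In the second call, the expected number of unsafe marks is at most $k/2$. If $F(0)>B$, the expected number of marks above the level where $F=B$ is at least $2k$. Chernoff bounds show that, except with probability $2e^{-k/6}\le2/B$, the first count is below $k$ and the second is at least $k$.

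Altogether, with probability $1-O(1/B)$,
$$Z\text{ is safe and }F(Z)\le B.\tag{7}$$
Steps 1–3 use $O(T/\sqrt B)$ slots. Charging $B$ hits on the failure events,
$$\mathbb E\min\{N,B\}=O(\sqrt{\log T}+\log^2B)=O(\varepsilon B).\tag{8}$$

**Step 4.** Condition on a history that satisfies (7) and $N\le B-1$. The actual algorithm then completes Steps 1–3. Let $\beta=B/T$, and let $n$ be the number of pacing slots played. The event $\{t\le n\}$ is determined before slot $t$.

The offer wins exactly the available items with $v_t\ge\lambda_ts_t$, apart from items of value $0$. Writing $r_t$ for the value won, and comparing with any $\pi$ feasible in (1),
$$\mathbb E[r_t-\lambda_tc_t\mid\text{past}]\ge V_{\mathsf{OPT}}/T-\lambda_t\beta.$$
We also have
$$q_{t+1}^2\le q_t^2+2q_t(c_t-\beta)+(c_t-\beta)^2,\qquad\sum_{t\le n}(c_t-\beta)^2\le\sum_{t\le n}(c_t+\beta)\le2B.$$
Hence $\sum_{t\le n}\lambda_t(c_t-\beta)\ge-Z\sqrt B$. By (5),
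$$\mathbb E\sum_{t\le n}r_t\ge V_{\mathsf{OPT}}\Bigl(\frac{\mathbb En}T-\frac{16}{\sqrt B}\Bigr).\tag{9}$$

To bound $\mathbb En$, let $e_t=(q_t-\sqrt B)^+$. It satisfies the same quadratic inequality as $q_t$. If $e_t>0$, then $\lambda_t\ge Z$, so (4) and (7) give $\mathbb E[c_t\mid\text{past}]\le\beta$. Therefore $\mathbb Ee_{n+1}^2\le2B$, and $\mathbb Eq_{n+1}\le3\sqrt B$.

Either pacing lasts to the end of the horizon, so that $n\ge T-O(T/\sqrt B)$, or it runs out of capacity, so that
$$B-1-N\le\sum_{t\le n}c_t\le\beta n+q_{n+1}.$$
Thus $\mathbb En/T\ge1-N/B-O(B^{-1/2})$. Substitute this in (9), and average over histories using (8). $\square$

## Appendix D. Proof of Theorem 8

For bounded $T$, offering $1$ in the first slot earns at least $V_{\mathsf{OPT}}/T$, which suffices. So assume $T$ is large. Both $B$ and $\log T$ are $\ell^{O(B)}$, so factors polynomial in them may be lost.

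**Reduction to one item.** Let $\kappa=\lceil C_0\sqrt{\log T}\rceil$. Multiply all sizes and the capacity by $\kappa$, and apply Theorem 6. This earns at least half of what the benchmark gets from items of size at most $1/\kappa$.

The benchmark takes at most $\kappa B$ larger items in expectation. From them it gets at most $\kappa BV_1$, where
$$V_1=\sup\{T\,\mathbb E[v\pi]:T\,\mathbb E\pi\le1\}$$
and $\pi$ is as in (1). It remains to show that Algorithm 2 earns at least $\ell^{-O(B)}T^{-c_B}V_1$. It respects the capacity, since at most $B$ of its offers of $1$ win.

**Reduction to one event.** With probability at least $1/2$, every gap of the sample has probability at most $\Gamma/T$. Fix such a sample. Then $Y\in[0,T]$ has density at most $\Gamma/T$.

Suppose first that $\tau\,\mathbb P(s\le1)<1$. The first sweep reaches each of its slots with probability at least $1/4$, and it offers to every item in its second half. It earns at least $\tau V_1/(8T)$, which suffices.

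Otherwise choose $x\ge0$ with $\tau\,\mathbb P(s\le1,Y\ge x)=1$, and let $\bar v=\mathbb E[v\mid s\le1,Y\ge x]$. We claim that $\bar v\ge\tau V_1/(T\Gamma)$.

The quantity $V_1$ is attained by the most valuable available items of total probability $1/T$. If the gaps above the one containing $x$ carry available probability at least $1/T$, all these items have $Y\ge x$. If not, then since $1/\tau\ge2/T$, the part of that gap above $x$ carries available probability at least $1/T$, and so has length at least $1/\Gamma$. In either case each of these items has $Y\ge x$ with probability at least $1/\Gamma$. The claim follows.

The mean $\mathbb E[v\mid s\le1,Y\ge z]$ is non-decreasing in $z$, and each slot offers on a set $\{Y\ge z\}$. So the algorithm earns at least $\bar v$ times the probability of *success*, meaning a win at a position at least $x$. We now bound this probability.

**Scales.** Let $N(L)=\tau\,\mathbb P(s\le1,Y\ge x-L)$, so that $1\le N(L)\le1+\Gamma L$ for $L\ge0$. Starting from $L_0$, let $L_i$ be the largest integer power of two, possibly below $1$, with $L_iN(L_i)\le L_{i-1}$. Write $r_i=L_{i-1}/L_i=2^{\alpha_i}$. Then
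$$N(L_i)\le r_i<2N(2L_i).\tag{10}$$
The $\alpha_i$ are non-negative integers. They are non-increasing, because $L_i/r_i$ is admissible in the definition of $L_{i+1}$.

If $\alpha_i\ge2$, then (10) gives $r_i\le8\Gamma L_i$, that is, $\alpha_1+\dots+\alpha_{i-1}+2\alpha_i\le\nu$. Consequently $\alpha_i'=(\alpha_i-1)^+$ satisfies
$$\alpha_1'+\dots+\alpha_{i-1}'+2\alpha_i'\le\nu\quad\text{for every }i.\tag{11}$$
When $\alpha_i'=0$, this follows from the inequality at the last positive term, if there is one. In particular $\alpha_1+\dots+\alpha_m\le\nu+m$, so Algorithm 2 can choose this sequence. Also $r_i\le r_1=O(\sqrt{T\log T})$, so $r_i\le\tau/64$.

**Lemma 11.** Suppose $x-8L_{i-1}\le y\le x$, and sweep from $y$ with window $8L_{i-1}$. For an absolute constant $c>0$:

(i) for each $j\ge i$, the sweep wins at a position at least $x-8L_j$ with probability at least $c\,r_j/r_i$;

(ii) it wins at a position at least $x$ with probability at least $c/r_i$.

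**Proof:** Call $x$ minus the current threshold the *depth*. It rises from at most $0$ to at least $8L_{i-1}$, in steps of $16r_iL_i/\tau$.

A slot of depth at most $0$ wins with probability at most $1/\tau$. At most $\tau/r_i$ slots have depth in $(0,L_i]$, and by (10) each wins with probability at most $r_i/\tau$. So each slot of depth at most $L_i$ is reached with probability at least $e^{-4}$.

At least $\tau/(64r_i)$ slots have depth in $(L_i/2,L_i]$. For $0\le L\le L_i/2$, the sweep therefore wins at a position at least $x-L$ with probability at least $e^{-4}N(L)/(64r_i)$. Taking $L=0$ proves (ii). Taking $L=2L_j$ and using (10) proves (i) when $L_j\le L_i/4$.

If $L_j\ge L_i/2$, use the slots of depth in $(2L_i,4L_i]$. There are at least $\tau/(16r_i)$ of them, and each wins with probability at least $r_i/(2\tau)$. So with probability at least $1-e^{-1/32}$, a win occurs by the last of them. Its position is at least $x-4L_i\ge x-8L_j$. Since $r_j\le r_i$, this proves (i). $\square$

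Suppose the algorithm chooses the sequence above and the index set $J=\{j_1,\dots,j_{B-1}\}$. For $p<B$, apply (i) to sweep $p$ with $i=j_{p-1}+1$ and $j=j_p$. Apply (ii) to the last sweep. An earlier win at or above $x$ is already a success. The probability of success is thus at least $c^B2^{-E}$, where
$$E=\alpha_1-\sum_{j\in J}(\alpha_j-\alpha_{j+1})\le1+\alpha_1'-\sum_{j\in J}(\alpha_j'-\alpha_{j+1}').$$

**Lemma 12.** Some $J\subseteq\{1,\dots,m-1\}$ of size $B-1$ has $E\le1+c_B\nu$.

**Proof:** For $B=1$, this is (11) with $i=1$. For $B\ge2$, put $P=2B^2-B+1=Bm+1$ and $\delta_j=\alpha_j'-\alpha_{j+1}'\ge0$. Define
$$w_j=1-jB/P\quad(1\le j\le m-2),\qquad w_{m-1}=2/P.$$
These weights lie in $[0,1]$. They sum to $B-1$, because $B(2B-3)(B-1)-2=(B-2)P$. So if $J$ indexes the $B-1$ largest of $\delta_1,\dots,\delta_{m-1}$, then
$$E-1\le\alpha_1'-\sum_jw_j\delta_j=\sum_{j\le m-2}\frac{jB}P\,\delta_j+\frac{P-2}P\,\delta_{m-1}+\alpha_m'.$$
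For $i=m-1$ and $i=m$, inequality (11) reads
$$\sum_{j\le m-2}j\delta_j+m(\delta_{m-1}+\alpha_m')\le\nu,\qquad\sum_{j\le m-1}j\delta_j+(m+1)\alpha_m'\le\nu.$$
Multiply the first by $(B-1)/P$ and the second by $1/P$, and add. The left side becomes exactly the bound on $E-1$, and the right side becomes $B\nu/P=c_B\nu$. $\square$

**The cost of guessing.** Adding $m-i$ to each $\alpha_i$ makes the entries of a sequence distinct. So the number of sequences in Step 2 of Algorithm 2 is at most
$$\frac{(\nu+2m^2)^m}{(m!)^2}\le\Bigl(\frac{e^2(\nu+2m^2)}{m^2}\Bigr)^m=\ell^{O(B)}.$$
There are at most $2^m$ index sets. The algorithm therefore makes the right choices with probability $\ell^{-O(B)}$. Since $2^\nu=O(T\log T)$, it succeeds with probability at least $\ell^{-O(B)}T^{-c_B}$. Together with $\bar v\ge\tau V_1/(T\Gamma)$, this proves the theorem. $\square$
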